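\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kmin}{\mathcal{K}_{\min}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\oneC}{C_1^n}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\Pack}{Pack}

\title{Manipulability and inapproximability of the average value\\ of incomplete cooperative games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The average value of an incomplete cooperative game is the $\tau$-value of the centre of gravity of its extreme 1-convex extensions. Bok and \v{C}ern\'y introduced it for games in which only the singletons and the grand coalition are known. There it divides the total excess equally. We prove two sharp limits on its use when additional coalitions are known. The total excess is normalised to one.

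First, how much can the choice of the known coalitions change the payoffs? We take a symmetric 1-convex game with $n$ players whose coalitions of sizes $2,\dots,n-2$ have a common, arbitrarily small positive value. For fixed $0<\delta\le 1/4$ and large $n$, revealing at most $\log_2(\delta^{-1}\log_2 n)+30$ of these values moves the average value to within $\ell_1$-distance $\delta$ of any prescribed imputation. This number is optimal up to an additive constant, even if the revealed values may be arbitrary.

Second, how well can the average value be approximated? The equal division, which ignores the additional coalitions, errs by at most $1-1/n$ for each player. Unless $\mathrm{P}=\mathrm{NP}$, no deterministic polynomial-time algorithm returning efficient payoff vectors improves this guarantee by $2^{1-n^{1/4}}$ for all large $n$. The analogous statement holds in every $\ell_p$-norm.
\end{abstract}

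\tableofcontents

\section{Introduction}

A cooperative game with $n$ players is specified by $2^n-1$ numbers, and often only a few of them are available. An \emph{incomplete game} records the values that are known. One assumes that the underlying complete game belongs to some class and studies the games of this class that agree with the data. These are called \emph{extensions}.

The model goes back to Willson~\cite{Willson}. Masuya and Inuiguchi~\cite{MI} studied superadditive extensions of \emph{minimal} incomplete games, in which only the singletons and the grand coalition are known. \v{C}ern\'y, Bok, Hartman and Hlad\'ik~\cite{CBHH} treated positive and convex extensions. Bok and \v{C}ern\'y~\cite{BC} took the centre of gravity of the extreme 1-convex extensions of a minimal game. They showed that its $\tau$-value, nucleolus and Shapley value all give player $i$ the payoff
\begin{equation}\label{eq:equal}
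v(i)+\frac{\Delta}{n},\qquad\text{where } \Delta=v(N)-\sum_{j\in N}v(j).
\end{equation}
They called this the \emph{average value}, axiomatised it, and proposed more general families of known coalitions as the next step. Later, \v{C}ern\'y~\cite{Cerny} compared solution concepts across the extensions of minimal games, and \v{C}ern\'y and Grabisch~\cite{CG} described extensions of games whose known coalitions are centred on one player. To our knowledge, neither the sensitivity nor the approximability of the average value has been determined for general families.

\subsection{Our results and structure of the paper}

In all our results the singletons and the grand coalition are known, with $v(i)=0$ and $v(N)=1$. The other known coalitions are called \emph{additional}. Logarithms are binary.

\begin{itemize}
\item Section~\ref{sec:motivation} explains the questions and their relation to earlier work. Section~\ref{sec:prelim} fixes notation.
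\item Section~\ref{sec:additional} describes the extreme games for an arbitrary family of additional coalitions (Theorem~\ref{thm:description}). When these have sizes between $2$ and $n-2$ and a common small positive value, we approximate each payoff by a normalised count of the vertices of a polyhedron (Theorem~\ref{thm:link}).
\item Section~\ref{sec:steering} concerns manipulation, for large $n$ and $2^{-\sqrt{\log n}}\le\delta\le1/4$.
 \begin{itemize}
 \item At most $\log(\delta^{-1}\log n)+30$ additional coalitions of arbitrarily small value bring the average value within $\ell_1$-distance $\delta$ of any imputation (Theorem~\ref{thm:steer}).
 \item Some imputation requires at least $\log(\delta^{-1}\log n)-5$ additional coalitions, whatever their values are (Theorem~\ref{thm:steer-lower}).
 \end{itemize}
\item Section~\ref{sec:computing} concerns computation. Unless $\mathrm P=\mathrm{NP}$, a deterministic polynomial-time algorithm cannot even name one player who receives at most $1-2^{-n^{1/4}}$. It follows that among such algorithms returning efficient vectors, formula~\eqref{eq:equal} has the best worst-case error in every $\ell_p$-norm, up to an additive $2^{1-n^{1/4}}$ (Theorem~\ref{thm:hard}).
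\item Section~\ref{sec:conclusion} discusses what these results leave open.
\end{itemize}

\section{Motivation}\label{sec:motivation}

\paragraph{Sampling and disclosure.}
One use of incomplete games suggested in~\cite{BC} is to evaluate a sample of coalitions and compute payoffs from the sample. Somebody has to choose the sample. The games in our constructions are restrictions of a symmetric 1-convex game, so all reported values can be true and all players interchangeable. Theorem~\ref{thm:steer} shows that the choice of the sample can still dictate the outcome.

\paragraph{Vertex centroids.}
It is well known that the average of the vertices of a polytope can jump when a vertex splits. Elbassioni and Tiwary~\cite{ET} proved that this average is \#P-hard to compute from a list of inequalities. They proved hardness of approximation for unbounded polyhedra and left the bounded case open. Guo and Jerrum~\cite{GJ1,GJ2} proved hardness results for approximately counting the vertices of polytopes. These are the closest results to Theorem~\ref{thm:hard} that we know. Our polytopes are bounded and come from games. Moreover, to obtain the exact threshold, every one of the $n$ players must be a possible recipient of nearly the whole excess, so no player can be reserved for a gadget.

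\paragraph{Borrowed techniques.}
Multiplying the witnesses of an NP-problem until they dominate a count is a standard device~\cite{JVV}, applied to vertices in~\cite{GJ1}. The pruning of partial assignments in the proof of Theorem~\ref{thm:hard} comes from the study of selective and membership comparable sets~\cite{Selman,BKS,Ogihara}. We place our gadgets using a Sidon set built from squares, in the manner of Erd\H{o}s and Tur\'an~\cite{ErdosTuran}.

\section{Preliminaries}\label{sec:prelim}

We write $i$ for $\{i\}$, $s$ for $|S|$, and $x(S)$ for $\sum_{i\in S}x_i$. The $i$-th unit vector is $\e_i$. For nonzero vectors $x,y$, the triangle inequality gives
\begin{equation}\label{eq:normalise}
\left\|\frac{x}{\|x\|_1}-\frac{y}{\|y\|_1}\right\|_1\le\frac{2\|x-y\|_1}{\|y\|_1}.
\end{equation}

\subsection{Convex sets}

A point $y$ of a polyhedron $Y$ is a \emph{vertex} (an extreme point) if $y+d\in Y$ and $y-d\in Y$ imply $d=0$. We denote the number of vertices by $\nu(Y)$.

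\begin{lemma}\label{lem:fibre}
Let $Y$ be a polyhedron, let $\lambda_1,\dots,\lambda_k$ be affine functions that are non-negative on $Y$, and let $D_1,\dots,D_k$ be nonempty polytopes. The vertices of
\[
Z=\{(y,h_1,\dots,h_k)\mid y\in Y,\ h_a\in\lambda_a(y)D_a\text{ for all }a\}
\]
are the points in which $y$ is a vertex of $Y$ and each $h_a$ is a vertex of $\lambda_a(y)D_a$. Thus a vertex $y$ of $Y$ contributes $\prod_{a:\lambda_a(y)>0}\nu(D_a)$ vertices of $Z$.
\end{lemma}
\begin{proof}
Write a point of $Z$ as $(y,\lambda_1(y)d_1,\dots,\lambda_k(y)d_k)$ with $d_a\in D_a$. For fixed $d_1,\dots,d_k$, this expression is an injective affine map from $Y$ to $Z$. Hence the point can be a vertex only if $y$ is one. The points of $Z$ over a vertex $y$ form a face of $Z$, and this face is the product of the polytopes $\lambda_a(y)D_a$.
\end{proof}

A \emph{hypergraph} $\cH$ is a family of subsets, called edges, of a finite set $V$ of points. Its \emph{packing polyhedron} is
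\[
\Pack(\cH)=\{x\in\R^V_{\ge0}\mid x(E)\le1\text{ for all }E\in\cH\},
\]
and we abbreviate $\nu(\Pack(\cH))$ to $\nu(\cH)$. This number is multiplicative over disjoint unions. Points lying in no edge do not affect it, and we ignore them when comparing hypergraphs. The \emph{link} of a point $u$ is $\cH/u=\{E\setminus u\mid u\in E\in\cH\}$.

\begin{theorem}[\cite{NT}]\label{thm:half}
If $G$ is a graph, then all coordinates of all vertices of $\Pack(G)$ lie in $\{0,\frac12,1\}$.
\end{theorem}

\subsection{Classical cooperative games}

A \emph{cooperative game} on $N=\{1,\dots,n\}$ is a function $w\colon2^N\to\R$ with $w(\emptyset)=0$. We assume $n\ge4$. The \emph{upper vector} $b$ of $w$ is given by $b_i=w(N)-w(N\setminus i)$.

\begin{definition}
A game $w$ is \emph{1-convex} if $b(N)\ge w(N)$ and $w(S)\le w(N)-b(N\setminus S)$ for every nonempty $S\subseteq N$. The class of such games is denoted by $\oneC$.
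\end{definition}

\begin{theorem}[see \cite{Driessen}]
The $\tau$-value and the nucleolus of a 1-convex game $w$ are both given by
$\tau_i(w)=b_i-\frac1n\bigl(b(N)-w(N)\bigr)$.
\end{theorem}

In particular, $\tau$ commutes with averaging on $\oneC$. So does the \emph{Shapley value}
\[
\phi_i(w)=\sum_{S\ni i}\frac{(s-1)!\,(n-s)!}{n!}\bigl(w(S)-w(S\setminus i)\bigr).
\]

\subsection{Incomplete cooperative games}

An \emph{incomplete game} $(N,\K,v)$ consists of a family $\K\subseteq2^N$ and a function $v\colon\K\to\R$ with $v(\emptyset)=0$. We always assume that $\K$ contains $\Kmin=\{\emptyset,N\}\cup\{\{i\}\mid i\in N\}$. The members of $\K\setminus\Kmin$ are the \emph{additional coalitions}. The set $\oneC(v)$ consists of the 1-convex games that agree with $v$ on $\K$. If it is nonempty, $v$ is \emph{$\oneC$-extendable}. Its vertices are the \emph{extreme games}.

We apply the definitions of~\cite{BC} to an arbitrary $\K$.

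\begin{definition}
Let $v$ be $\oneC$-extendable and let $\tilde v$ be the arithmetic mean of its extreme games. The \emph{average value} of $v$ is $\tilde\tau(v)=\tau(\tilde v)$. The \emph{average Shapley value} is $\tilde\phi(v)=\phi(\tilde v)$.
\end{definition}

Both values commute with adding an additive game and with positive scaling. When the total excess $\Delta$ is positive, we may therefore assume that $v$ is \emph{normalised}, meaning that $v(i)=0$ for all $i$ and $v(N)=1$. A vector $x\in\R^n$ is then \emph{efficient} if $x(N)=1$, and an \emph{imputation} if also $x\ge0$. Formula~\eqref{eq:equal} becomes the equal division $\zeta=(\frac1n,\dots,\frac1n)$.

\section{Incomplete games with additional coalitions}\label{sec:additional}

We first identify the extreme games with the vertices of a polytope of dimension at most $n$. We then locate these vertices when the additional coalitions have a small value.

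\subsection{Description of the set of \texorpdfstring{$\oneC$}{1-convex}-extensions}

For a normalised game $v$, let $P(v)$ be the polytope of all $(z,\gamma)\in\R^n_{\ge0}\times\R_{\ge0}$ such that
\begin{align}
z(N)+(n-1)\gamma&=1,\label{eq:total}\\
z(S)+(s-1)\gamma&\ge v(S)\quad\text{for every additional coalition }S,\label{eq:rows}
\end{align}
with equality in~\eqref{eq:rows} when $s=n-1$.

\begin{theorem}\label{thm:description}
A normalised game $v$ is $\oneC$-extendable if and only if $P(v)\neq\emptyset$. Its extreme games correspond bijectively to the vertices of $P(v)$. The game $w$ corresponding to $(z,\gamma)$ satisfies $w(S)=z(S)+(s-1)\gamma$ for $S\notin\K$, and
\[
\tau_i(w)=z_i+\frac{n-1}{n}\gamma .
\]
In particular, $\tilde\tau(v)$ is an imputation.
\end{theorem}
\begin{proof}
For a complete game $w$ with $w(N)=1$ and upper vector $b$, put $\gamma=b(N)-1$ and $z_i=b_i-\gamma$. The map $b\mapsto(z,\gamma)$ is an affine bijection from $\R^n$ to the hyperplane~\eqref{eq:total}. For nonempty $S$, let
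\[
u(S)=w(N)-b(N\setminus S)=b(S)-\gamma=z(S)+(s-1)\gamma .
\]
We have $w(S)=u(S)$ for $s\ge n-1$ by definition. So $w$ is 1-convex exactly when $\gamma\ge0$ and $w(S)\le u(S)$ for $1\le s\le n-2$. For an extension of $v$, the conditions on singletons read $z\ge0$.

Let $\mathcal U$ be the family of unknown coalitions of size at most $n-2$. It follows that
\[
w\mapsto\bigl(z,\gamma,(u(S)-w(S))_{S\in\mathcal U}\bigr)
\]
is an affine bijection from $\oneC(v)$ onto $P(v)\times\R_{\ge0}^{\mathcal U}$. The vertices of this product are the vertices of $P(v)$ followed by zeros. Finally, $\tau_i(w)=b_i-\gamma/n$ and $b_i=z_i+\gamma$.
\end{proof}

For a minimal game, $P(v)$ is a simplex. Its vertices are the points $(\e_i,0)$ and the \emph{apex} $(0,\frac1{n-1})$. The version of~\cite{BC} that we cite lists only the first $n$ of the corresponding games. The $\tau$-value at the apex is $\zeta$, so formula~\eqref{eq:equal} is unaffected.

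The next lemma transfers our results to the average Shapley value.

\begin{lemma}\label{lem:shapley}
If $v$ is normalised, non-negative and $\oneC$-extendable, then
\[
\|\tilde\phi(v)-\tilde\tau(v)\|_1\le\frac2n+2\sum_{S\in\K\setminus\Kmin}\binom ns^{-1}.
\]
\end{lemma}
\begin{proof}
It suffices to bound $\|\phi(w)-\tau(w)\|_1$ for an extreme game $w$. Take $u$ as above, with $u(\emptyset)=0$. It is the additive game $b$ minus a symmetric game, so $\phi_i(u)=b_i-\gamma/n=\tau_i(w)$. The game $u-w$ has values $z_i$ on singletons, where $z(N)\le 1$. It has values in $[0,1]$ on additional coalitions and vanishes elsewhere. For $\emptyset\ne S\ne N$, the game equal to $1$ on $S$ and $0$ elsewhere has a Shapley value of $\ell_1$-norm $2\binom ns^{-1}$. The bound follows by linearity.
\end{proof}

\subsection{Coalitions of negligible value}

It is convenient to specify the additional coalitions by their complements.

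\begin{definition}
Let $\T$ be a nonempty family of subsets of $N$ with sizes between $2$ and $n-2$, and let $0<\eps\le\frac1{2n}$. The normalised game $v_{\T,\eps}$ has additional coalitions $N\setminus T$ for $T\in\T$, each of value $\eps$.
\end{definition}

For a given $\eps$, all these games are restrictions of one symmetric 1-convex game. Its values are $0$ on singletons, $\eps$ for sizes $2,\dots,n-2$, then $1-\frac1n$ for size $n-1$, and $1$ on $N$.

The additional values rule out very little. Every point of the simplex with $\gamma\ge\eps$ satisfies~\eqref{eq:rows}, so $P(v_{\T,\eps})$ tends to the whole simplex as $\eps\to0$. However, each vertex $(\e_i,0)$ splits into a number of vertices that does not depend on $\eps$. To estimate this number, let $t=\min_{T\in\T}|T|$ and define
\[
Q_i=\bigl\{(z,\gamma)\in\R_{\ge0}^{N\setminus i}\times\R_{\ge0}\bigm| z(T\setminus i)+(|T|-t)\gamma\le1\text{ whenever } i\in T\in\T\bigr\}.
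\]

\begin{theorem}\label{thm:link}
Let $f_i=\nu(Q_i)$ and $F=\sum_{i\in N}f_i$. Then
\[
\Bigl\|\tilde\tau(v_{\T,\eps})-\frac fF\Bigr\|_1\le4n\eps+\frac{4n^2}{F}.
\]
If all sets in $\T$ have the same size, then $f_i=\nu(\T/i)$.
\end{theorem}
\begin{proof}
The last statement holds because $\gamma$ then has coefficient zero in the displayed inequalities of $Q_i$. We prove the estimate in three steps. Write $P=P(v_{\T,\eps})$.

First, we sort the vertices of $P$. Call a coordinate of $(z,\gamma)$ \emph{large} if it exceeds $\eps$. Every inequality~\eqref{eq:rows} containing a large coordinate is strict. A vertex cannot have two large coordinates, since these could be perturbed in both directions while preserving~\eqref{eq:total}. It has at least one, by~\eqref{eq:total} and $(2n-1)\eps<1$. If $\gamma$ is large, all inequalities~\eqref{eq:rows} are strict and the vertex is the apex, which is indeed a vertex of $P$. If $z_i$ is large, then $z_i\ge1-2n\eps$, so the corresponding $\tau$-value is within $\ell_1$-distance $4n\eps$ of $\e_i$. Let $f_i'$ be the number of vertices at which $z_i$ is large.

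Second, we show that $|f_i'-f_i|\le n+1$. Let
\[
P_i=\bigl\{(z,\gamma)\in\R_{\ge0}^{N\setminus i}\times\R_{\ge0}\bigm| z(N\setminus T)+(n-|T|-1)\gamma\ge\eps\text{ whenever } i\in T\in\T\bigr\}.
\]
Eliminating $z_i$ by~\eqref{eq:total} identifies the part of $P$ where $z_i>\eps$ with the part of $P_i$ where $z(N\setminus i)+(n-1)\gamma<1-\eps$. Both parts are relatively open. The latter contains every vertex of $P_i$, because a vertex of $P_i$ has no large coordinate. Being a vertex is a local property, so $f_i'=\nu(P_i)$.

If $i$ lies in no set of $\T$, then $f_i'=f_i=1$. Otherwise put $\sigma(z,\gamma)=z(N\setminus i)+(n-1-t)\gamma$ and consider the pointed cone
\[
K_i=\{(z,\gamma,\theta)\ge0\mid z(T\setminus i)+(|T|-t)\gamma\le\theta\text{ whenever }i\in T\in\T\}.
\]
Setting $\theta=\sigma-\eps$ identifies $P_i$ with the section of $K_i$ by the hyperplane $\sigma-\theta=\eps$. Hence $f_i'$ counts the extreme rays of $K_i$ on which $\sigma>\theta$. The extreme rays with $\theta=0$ are coordinate rays, and there are at most $n$ of them. Those with $\theta>0$ correspond to the vertices of $Q_i$, and such a ray is counted unless the vertex satisfies $\sigma\le1$. The simplex $\{(z,\gamma)\ge0\mid\sigma\le1\}$ is contained in $Q_i$, so a vertex of $Q_i$ lying in it is one of its $n+1$ vertices. Therefore $|f_i'-f_i|\le n+1$.

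Finally, let $y=f'+\zeta$, where $\zeta$ accounts for the apex. By the first step, $\tilde\tau(v_{\T,\eps})$ is within $4n\eps$ of $y/\|y\|_1$. By the second, $\|y-f\|_1\le n(n+1)+1\le2n^2$. Inequality~\eqref{eq:normalise} completes the proof.
\end{proof}

\begin{example}
Let $n=3h+1$ and split $N\setminus 1$ into sets $H_1,H_2,H_3$ of size $h$. Take $\T=\{H_a\cup1\mid a=1,2,3\}$ and $\eps\le n^{-2}$. The packing polyhedron of $\T/1$ is a product of three simplices, so $f_1=(h+1)^3$. Every other player has $f_i=h+1$. Thus three additional coalitions raise the payoff of player $1$ from $1/n$ to $1-O(1/n)$. Player $1$ belongs to none of the three.
\end{example}

\section{Steering the average value}\label{sec:steering}

We now determine how many additional coalitions are needed to approach an arbitrary imputation. In this section, ``large $n$'' means that $n$ exceeds an absolute constant.

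\subsection{The construction}

We shall make each $f_i$ close to a product of numbers selected from a short list. The following lemma supplies the list.

\begin{lemma}\label{lem:weights}
Let $n$ be large and let $\ell$ be an integer with $1\le\ell\le\sqrt{\log n}+3$. Let $q$ be the integer with $\frac14\log n<2^q\le\frac12\log n$, and put $B=2^{2^q}$. There is a list of $\ell+q+20$ integers in $[2,B]$ such that for every real $y\in[1,2n^2]$, some sublist has a product $\Pi$ with
\[
|\log\Pi-\log y-2\ell^2|\le2^{-\ell}.
\]
\end{lemma}
\begin{proof}
Take the numbers $\lceil2^{2\ell+2^{-a}}\rceil$ for $a=1,\dots,\ell$, the numbers $2^{2^a}$ for $a=0,\dots,q-1$, and twenty copies of $B$. For large $n$, they all lie in $[2,B]$. The $a$-th number of the first kind has logarithm $2\ell+2^{-a}+\xi_a$ with $0\le\xi_a\le2\cdot4^{-\ell}$. Hence $\sum_a\xi_a\le2^{-\ell}$.

Write
\[
\log y+2\ell^2=I+\sum_{a\in A}2^{-a}+\xi,
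\]
where $I$ is an integer, $A\subseteq\{1,\dots,\ell\}$ and $0\le\xi<2^{-\ell}$. For large $n$,
\[
0\le I-2\ell|A|\le 5\log n<20\cdot2^q .
\]
So $2^{I-2\ell|A|}$ is the product of a sublist of the numbers of the second and third kind. Multiply it by the numbers of the first kind indexed by $A$. The logarithm of the result differs from $\log y+2\ell^2$ by $\sum_{a\in A}\xi_a-\xi$, which lies in $[-2^{-\ell},2^{-\ell}]$.
\end{proof}

\begin{theorem}\label{thm:steer}
Let $n$ be large, let $2^{-\sqrt{\log n}}\le\delta\le\frac14$, and let $x$ be an imputation. There is a family $\T$ with
\[
|\T|\le\log\frac{\log n}{\delta}+30
\]
such that for every $0<\eps\le n^{-2}$, both $\tilde\tau(v_{\T,\eps})$ and $\tilde\phi(v_{\T,\eps})$ are within $\ell_1$-distance $\delta$ of $x$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:weights} with $\ell=\lceil\log(1/\delta)\rceil+2$. Note that $n^{1/4}<B\le n^{1/2}$. Append eight more copies of $B$ to the list and call their indices \emph{compulsory}. The resulting list $W_1,\dots,W_k$ has length
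\[
k=\ell+q+28\le\log\frac{\log n}{\delta}+30 .
\]

Let $H$ consist of the $\sum_a(W_a-1)\le k\sqrt n$ players with the smallest coordinates of $x$. Then $x(H)\le k/\sqrt n$. Split $H$ into sets $H_a$ of sizes $W_a-1$, and put $R=N\setminus H$. For $i\in R$, let $A_i$ consist of the compulsory indices and the indices that Lemma~\ref{lem:weights} gives for $y=n^2x_i+1$. Define
\[
T_a=H_a\cup\{i\in R\mid a\in A_i\},
\]
and let $\T$ consist of the sets $T_a$ that meet $R$. Their sizes are between $2$ and $n-2$. For compulsory $a$ we have $T_a=H_a\cup R$, and no set of $\T$ is larger.

We estimate the numbers $f_i$ of Theorem~\ref{thm:link}. A player $i\in H$ lies in at most one set of $\T$, so $f_i\le n+1$.

Now let $i\in R$. The variables of $H_a$ with $a\notin A_i$ are only required to be non-negative in $Q_i$, so we may drop them. For $a\in A_i$, the inequality of $T_a$ reads $z(H_a)\le\lambda_a$, where
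\[
\lambda_a=1-z\bigl((T_a\cap R)\setminus i\bigr)-(|T_a|-t)\gamma
\]
depends only on $\gamma$ and the variables of $R\setminus i$. The eight compulsory indices give the same function $\lambda$, and $\lambda_a\ge\lambda$ on the non-negative orthant for every $a\in A_i$. We can thus apply Lemma~\ref{lem:fibre}, taking for $Y$ the part of this orthant where $\lambda\ge0$, and for $D_a$ the simplex $\{h\in\R_{\ge0}^{H_a}\mid h(H_a)\le1\}$ with $W_a$ vertices.

The origin of $Y$ contributes $\Pi_i=\prod_{a\in A_i}W_a$ vertices. There are at most $n$ other vertices of $Y$. Each has $\lambda=0$ and contributes at most $\Pi_i/B^8\le\Pi_i/n^2$. Therefore
\[
\Pi_i\le f_i\le\Bigl(1+\frac1n\Bigr)\Pi_i .
\]
Put $\Lambda=n^2B^82^{2\ell^2}\ge n^4$. Since $|2^c-1|\le|c|$ for $|c|\le1$, the choice of $A_i$ gives
\[
\Bigl|\frac{f_i}{\Lambda}-(x_i+n^{-2})\Bigr|\le\Bigl(2^{-\ell}+\frac2n\Bigr)(x_i+n^{-2})\qquad\text{for } i\in R.
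\]

Summing over $R$ and adding the players of $H$, we obtain $\|f/\Lambda-x\|_1\le\delta/4+O(k/\sqrt n)$. In particular, $F\ge\Lambda/2$ for large $n$. Inequality~\eqref{eq:normalise} and Theorem~\ref{thm:link} now yield
\[
\|\tilde\tau(v_{\T,\eps})-x\|_1\le\frac\delta2+O\Bigl(\frac k{\sqrt n}\Bigr).
\]
By Lemma~\ref{lem:shapley}, a bound of the same form holds for $\tilde\phi$. Since $k=O(\sqrt{\log n})$ and $\delta\ge2^{-\sqrt{\log n}}$, the last term is below $\delta/2$ for large $n$.
\end{proof}

If the additional coalitions have value $0$ instead of $\eps$, the inequalities~\eqref{eq:rows} are redundant and the average value is $\zeta$. So, with the family of known coalitions fixed, the average value jumps from the equal division to the vicinity of $x$.

\subsection{A matching lower bound}

Players who belong to the same additional coalitions receive the same payoff. This obstruction already shows that Theorem~\ref{thm:steer} is optimal up to an additive constant.

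\begin{theorem}\label{thm:steer-lower}
Let $n$ be large and $2^{-\sqrt{\log n}}\le\delta\le\frac14$. Let $x_i=1/(i\kappa_n)$, where $\kappa_n=\sum_{j=1}^n1/j$. Suppose that $v$ is a normalised $\oneC$-extendable game with $k$ additional coalitions, and that $\tilde\tau(v)$ or $\tilde\phi(v)$ is within $\ell_1$-distance $\delta$ of $x$. Then
\[
k\ge\log\frac{\log n}{\delta}-5 .
\]
\end{theorem}
\begin{proof}
Let $y$ be the value in question. Exchanging two players who belong to the same additional coalitions preserves $v$, and hence $\tilde v$. So $y$ has at most $D=2^k$ distinct coordinates.

Call a player $i$ \emph{good} if $|y_i-x_i|\le2\delta x_i$. The good players carry at least half of the mass of $x$. Group them by their coordinate in $y$. If $j$ is the smallest member of a group and $i$ is any member, then
\[
\frac ij=\frac{x_j}{x_i}\le\frac{1+2\delta}{1-2\delta}\le1+8\delta .
\]
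The group therefore has at most $1+8\delta j$ members and mass at most $(1/j+8\delta)/\kappa_n$. Different groups have different smallest members, so summing over the groups gives
\[
\frac{\kappa_n}{2}\le\kappa_D+8\delta D .
\]
If $D<\log n/(32\delta)$, the right-hand side is at most $\frac14\log n+O(\sqrt{\log n})$. The left-hand side exceeds $\frac12\ln n>\frac13\log n$, a contradiction for large $n$.
\end{proof}

\section{Computing the average value}\label{sec:computing}

In this section a game is given by the list of its known coalitions and their rational values, written in binary. With few additional coalitions, the average value can be found exactly.

\begin{proposition}\label{prop:fpt}
The average value of a normalised $\oneC$-extendable game with $k$ additional coalitions can be computed in time $2^{O(k^2)}$ times a polynomial in the input length.
\end{proposition}
\begin{proof}
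Split the players into at most $2^k$ classes by the additional coalitions containing them. Summing $z$ over each class maps $P(v)$ onto a polytope $Y$ with at most $2^k+1$ non-negative variables and $k+1$ further constraints. A vertex of $Y$ has at most $k+1$ positive coordinates and is determined by its support and its binding constraints. So the vertices of $Y$ can be listed by solving $2^{O(k^2)}$ linear systems. By Lemma~\ref{lem:fibre}, the vertices of $P(v)$ over a vertex of $Y$ arise by giving each positive class total to one member of the class. Their number is a product of class sizes, and their mean splits each total equally.
\end{proof}

For an arbitrary number of additional coalitions, one can always return $\zeta$. Since $\tilde\tau(v)$ is a convex combination of unit vectors, we have, for $1\le p\le\infty$,
\begin{equation}\label{eq:trivial}
\|\zeta-\tilde\tau(v)\|_p\le\rho_p(n):=\|\zeta-\e_1\|_p .
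\end{equation}
For instance, $\rho_\infty(n)=1-1/n$. Our aim is to show that this guarantee is essentially the best possible. We first encode a Boolean formula in a hypergraph. We then give every player such a hypergraph, built on the other players.

\subsection{From formulas to hypergraphs}

Suppose that some points of a hypergraph $\cG$ are \emph{marked}. The \emph{blow-up} $\cG^{(r)}$ has $r$ copies of each marked point and one copy of each other point. Its edges are obtained from the edges of $\cG$ by choosing one copy of each point in all possible ways.

\begin{lemma}\label{lem:blowup}
We have $\nu(\cG^{(r)})=\sum_x(2^r-1)^{\mu(x)}$, where $x$ runs over the vertices of $\Pack(\cG)$ and $\mu(x)$ is the number of marked points at which $x$ is positive.
\end{lemma}
\begin{proof}
For a vector $y\ge0$ on the copies, let $\hat y_u$ be its maximum over the copies of $u$. Then $y\in\Pack(\cG^{(r)})$ if and only if $\hat y\in\Pack(\cG)$. It suffices to show that a feasible $y$ is a vertex exactly when $\hat y$ is a vertex and every copy of every point $u$ has value $0$ or $\hat y_u$.

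A copy with a value strictly between $0$ and $\hat y_u$ can be perturbed in both directions. Suppose that there is no such copy, but $\hat y\pm d$ are feasible for some $d\ne0$. Then $d$ vanishes where $\hat y$ does, and we can add $\pm d_u$ to all positive copies of each $u$. So both conditions are necessary.

Conversely, assume both conditions and let $y\pm d$ be feasible. Then $d$ vanishes on the copies of value $0$. Choose for each $u$ a copy of value $\hat y_u$. Restricted to the chosen copies, $y\pm d$ are points of $\Pack(\cG)$ with midpoint $\hat y$, so $d$ vanishes on these copies. Every positive copy can be chosen, hence $d=0$.
\end{proof}

By an \emph{$m$-formula} we mean a conjunction of exactly $m$ clauses, each a disjunction of three occurrences of literals. Repetitions are allowed. Property~3 below is what will let us use the same players both as recipients and as parts of gadgets.

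\begin{lemma}\label{lem:gadget}
For all $m,r\ge1$, there are a set $V$ with $|V|\le24m^2r$ and an integer $M\ge1$ as follows. From any $m$-formula $\psi$ one can construct, in time polynomial in $m$ and $r$, a hypergraph $\cH_\psi$ on $V$ with edges of size three such that:
\begin{enumerate}
\item if $\psi$ is satisfiable, then $\nu(\cH_\psi)\ge(2^r-1)^M$;
\item if $\psi$ is unsatisfiable, then $\nu(\cH_\psi)\le3^{24m^2}(2^r-1)^{M-1}$;
\item for each $u\in V$, the isomorphism type of $\cH_\psi/u$ does not depend on $\psi$.
\end{enumerate}
\end{lemma}
\begin{proof}
We start with a simple graph $G$. For each clause, take two adjacent \emph{clause nodes} $c,c'$. Add a node for each of its three occurrences and join it to both $c$ and $c'$. For each unordered pair $\{o,o'\}$ of the $3m$ occurrences, add two \emph{spare nodes} $a,a'$ and two \emph{conflict edges}. These edges are $oo'$ and $aa'$ if the two literals are negations of each other, and $oa$ and $o'a'$ otherwise. We name the conflict edges by the pair and an index $1$ or $2$. The names of all nodes and edges are then independent of $\psi$.

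The points of the hypergraph $\cG$ are the nodes and the edges of $G$. There are $18m^2+6m\le24m^2$ of them. For each edge $g=uu'$ of $G$, the hypergraph contains the triple $\{u,u',g\}$. Mark the clause nodes and the conflict edges, let $M$ be the number of marked points, and put $\cH_\psi=\cG^{(r)}$.

By Lemma~\ref{lem:fibre}, a vector $x$ is a vertex of $\Pack(\cG)$ exactly when its restriction to the nodes is a vertex of $\Pack(G)$ and $x_g\in\{0,1-x_u-x_{u'}\}$ for every edge $g=uu'$. By Theorem~\ref{thm:half}, all its coordinates lie in $\{0,\frac12,1\}$, so $\nu(\cG)\le3^{24m^2}$. In view of Lemma~\ref{lem:blowup}, properties~1 and~2 follow once we show that $\psi$ is satisfiable if and only if some vertex of $\Pack(\cG)$ is positive on all marked points.

Given a satisfying assignment, choose one true occurrence in each clause. Give it and the two clause nodes the value $\frac12$, and give all other nodes the value $0$. This is a vertex of $\Pack(G)$, because the three binding inequalities of each chosen triangle determine its values. No conflict edge joins two chosen occurrences. Setting $x_g=1-x_u-x_{u'}$ for all edges therefore gives a vertex that is positive on all marked points.

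Conversely, let $x$ be such a vertex. In each clause, $x_c=x_{c'}=\frac12$. If all three occurrences had value $0$, we could shift weight between $c$ and $c'$ in both directions within $\Pack(G)$. Hence each clause has an occurrence of value at least $\frac12$. No two of these occurrences are negations of each other, since the conflict edge $g$ between them would have $x_g=0$. So $\psi$ is satisfiable.

It remains to check property~3. Two triples of $\cG$ share at most one point. The link of a copy of a point $u$ is thus a disjoint union of complete bipartite graphs, one for each triple $\{u,u_1,u_2\}$, with the copies of $u_1$ and of $u_2$ as its sides. The triples containing clause nodes do not depend on $\psi$. Every other triple consists of two unmarked nodes and a marked conflict edge. For every $\psi$, each occurrence lies in $3m-1$ such triples, and each spare node and each conflict edge lies in exactly one.
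\end{proof}

\subsection{From hypergraphs to games}

From now on, let $\eta_n=2^{-n^{1/4}}$.

\begin{theorem}\label{thm:placement}
Let $m$ be sufficiently large and put $n=9(24m^9)^3$. Given $m$-formulas $\psi_1,\dots,\psi_n$, one can construct in polynomial time an $n$-player game $v_{\T,\eps}$, where $\T$ consists of at most $n^2$ sets of size four, with the following property. If at least one formula is satisfiable, then the players $i$ for which $\psi_i$ is unsatisfiable receive less than $\eta_n$ in total under the average value.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:gadget} with $r=m^7$ and write $V=\{1,\dots,d\}$. Then $n>8d^3$. Identify $N$ with $\mathbb Z_n$ and put
\[
\alpha_u=u+(2d+1)u^2\quad(0\le u\le d),\qquad L_j=\{j+\alpha_u\mid0\le u\le d\}\quad(j\in N).
\]
The numbers $\alpha_u$ are distinct and lie in $[0,4d^3]$. So the residue of $\alpha_u+\alpha_w$ modulo $n$ determines this sum as an integer. The sum determines $u+w$ and $u^2+w^2$, and hence the multiset $\{u,w\}$.

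It follows that $|L_j\cap L_{j'}|\le1$ for $j\ne j'$. Indeed, suppose that $j+\alpha_u=j'+\alpha_{u'}$ and $j+\alpha_w=j'+\alpha_{w'}$. Then $\{u,w'\}=\{u',w\}$ and $u\ne u'$, so $u=w$.

Define
\[
\T=\bigl\{\{j\}\cup\{j+\alpha_u\mid u\in E\}\bigm| j\in N,\ E\in\cH_{\psi_j}\bigr\},\qquad\eps=2^{-r}.
\]
We have $|\T|\le nd^3\le n^2$, and $\eps\le\frac1{2n}$ for large $m$.

Fix a player $i$. This player lies in the sets $L_{i-\alpha_u}$ for $u=0,\dots,d$ and in no other $L_j$. Any two of these sets meet only in $i$, so $\T/i$ is a disjoint union of $d+1$ hypergraphs. The one for $u=0$ is a copy of $\cH_{\psi_i}$. The one for $u\in V$ is a copy of $\cH_{\psi_j}/u$, where $j=i-\alpha_u$, with the point $j$ added to every edge. By property~3 of Lemma~\ref{lem:gadget}, its isomorphism type depends only on $u$. Consequently,
\[
f_i=\nu(\T/i)=\beta\,\nu(\cH_{\psi_i}),
\]
where $\beta\ge1$ is the same for all players.

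Suppose that some formula is satisfiable. Then $F\ge\beta(2^r-1)^M\ge2^r-1$. By property~2 and Theorem~\ref{thm:link}, the players with unsatisfiable formulas receive in total at most
\[
\frac{n\,3^{24m^2}}{2^r-1}+4n2^{-r}+\frac{4n^2}{2^r-1}=2^{-m^7+O(m^2)} .
\]
Since $n^{1/4}=O(m^{27/4})$, this is less than $\eta_n$ for large $m$.
\end{proof}

\subsection{Optimality of the equal division}

We are ready to show that the guarantee~\eqref{eq:trivial} cannot be improved by $2\eta_n$.

\begin{theorem}\label{thm:hard}
Fix $1\le p\le\infty$. Suppose that a deterministic polynomial-time algorithm performs one of the following tasks on all normalised $\oneC$-extendable games $v$ with sufficiently many players:
\begin{enumerate}
\item name a player $i$ with $\tilde\tau_i(v)\le1-\eta_n$;
\item return an efficient vector $x$ with $\|x-\tilde\tau(v)\|_p\le\rho_p(n)-2\eta_n$;
\item return a number within $\frac12-\eta_n$ of $\tilde\tau_1(v)$.
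\end{enumerate}
Then $\mathrm P=\mathrm{NP}$. This holds even if the algorithm is correct only on the games $v_{\T,\eps}$ in which $\T$ consists of at most $n^2$ sets of size four.
\end{theorem}
\begin{proof}
We first show that tasks~2 and~3 each solve task~1. Given $x$ as in task~2, choose $i$ with $x_i\le1/n$. The vector $\e_i-x$ has $i$-th coordinate $c\ge1-1/n$, and its other coordinates sum to $-c$. Replacing those coordinates by their mean does not increase the norm, and it gives the vector $\frac{c}{1-1/n}(\e_i-\zeta)$. Hence $\|\e_i-x\|_p\ge\rho_p(n)$, and
\[
2\eta_n\le\|\e_i-\tilde\tau(v)\|_p\le\|\e_i-\tilde\tau(v)\|_1=2\bigl(1-\tilde\tau_i(v)\bigr).
\]
So we may name $i$. In task~3, an answer of at most $\frac12$ implies $\tilde\tau_1(v)\le1-\eta_n$. A larger answer implies $\tilde\tau_1(v)>\eta_n$, and so $\tilde\tau_2(v)<1-\eta_n$.

Now assume that we have an algorithm for task~1, and let $\psi$ be an instance of 3-SAT. Let $m$ be the number of its clauses plus the number of its variables, increased to a sufficiently large constant if necessary. Take $n$ as in Theorem~\ref{thm:placement}. A partial assignment defines an $m$-formula: add to $\psi$ one clause for each assigned variable, consisting of three copies of the literal made true, and then repeat a clause until there are $m$. Call the partial assignment \emph{viable} if this formula is satisfiable.

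Given any $n$ partial assignments, we can build the game of Theorem~\ref{thm:placement} from their formulas, run the algorithm, and discard the assignment of the named player $i$. The discarded assignment is never the only viable one among the $n$, because in that case $\tilde\tau_i(v)>1-\eta_n$.

We keep a list of fewer than $n$ partial assignments, starting with the empty assignment. For each variable in turn, we replace every entry by its two extensions to this variable. We then discard entries as above until fewer than $n$ remain, which takes at most $n$ calls. If $\psi$ is satisfiable, the list always contains a viable entry. At the end all entries are complete assignments, and we test them directly. This decides 3-SAT in polynomial time.
\end{proof}

The threshold in task~3 is also sharp up to $\eta_n$, since the constant answer $\frac12$ errs by at most $\frac12$. For the average Shapley value we obtain a slightly smaller bound.

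\begin{corollary}
Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm returns, for all normalised $\oneC$-extendable games $v$ with sufficiently many players, an efficient vector $x$ with $\|x-\tilde\phi(v)\|_\infty\le1-3/n$.
\end{corollary}
\begin{proof}
Consider the games in the last sentence of Theorem~\ref{thm:hard}. Both $\tilde\phi(v)$ and $\tilde\tau(v)$ are efficient, so each coordinate of their difference is at most half of its $\ell_1$-norm in absolute value. By Lemma~\ref{lem:shapley}, this is at most $1/n+n^2\binom n4^{-1}$. A player with $x_i\le1/n$ has $\tilde\phi_i(v)\le1-2/n$. Hence $\tilde\tau_i(v)\le1-1/n+O(n^{-2})\le1-\eta_n$ for large $n$, which solves task~1.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We found two limits on extending the average value beyond minimal incomplete games. For a fixed accuracy $\delta\le1/4$ and large $n$, about $\log\log n$ additional coalitions are sufficient to approach any imputation, and necessary for some. With polynomially many additional coalitions, the formula for minimal games has essentially the best worst-case error among deterministic polynomial-time algorithms returning efficient vectors, unless $\mathrm P=\mathrm{NP}$.

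Our constructions choose the known coalitions carefully and give them equal values. They do not settle what happens for randomly sampled coalitions or randomly perturbed values. We also do not know whether the exponent $k^2$ in Proposition~\ref{prop:fpt} can be reduced.

Both limits come from giving all extreme games the same weight, however close together they lie. One could use the centre of mass of $P(v)$ instead, in analogy with the core-centre~\cite{GS}. The resulting value equals $\zeta$ on normalised minimal games, and on the games $v_{\T,\eps}$ it tends to $\zeta$ as $\eps\to0$. An axiomatisation of this value for general families of known coalitions would be of interest.

\end{document}
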